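# Limits of Universal Weighted MSE Improvement Under an Arbitrary Norm Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the parameter of a linear model is norm-bounded, the least-squares (LS) estimator can be improved without increasing any weighted mean-squared error (MSE). Eldar found the best such improvement among linear estimators on ellipsoids. Here we treat all estimators and all norms, for real Gaussian noise with known covariance. Suppose that the root-mean-square norm of the LS error does not exceed the bound $L$. We show that the largest MSE reduction that can then be guaranteed under a weight $W$ is, up to absolute constants, $E\|\xi\|^2/L^2$, where $\xi\sim\mathcal N(0,QWQ)$ and $Q$ is the LS covariance. An explicit estimator attains this order. In the same regime, the worst-case cost of linearity is of the order of the squared type 2 constant of the norm, and can be as large as the dimension. On $\ell_1$ and nuclear-norm balls, again in this regime, one estimator is optimal for all weights up to an unavoidable logarithmic factor. At arbitrary noise levels, we determine the reduction up to a constant for ellipsoids. For total MSE with white LS error, we determine it up to logarithmic factors for every norm invariant under permutations and sign changes.**

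***Index Terms*—Dominating estimators, MSE matrix, nonlinear estimation, type and cotype, weighted minimax MSE estimation.**

## I. Introduction

The work of Stein and James [1], [2] showed that the total mean-squared error (MSE) of least-squares (LS) can be lowered at every value of the parameter. The saving is not shared evenly: some components, or linear combinations of them, are estimated worse than before [3], [4]. A user who cares about one of these combinations has reason to keep LS.

This objection disappears if no weighted MSE is allowed to increase. Equivalently, the MSE matrix must be no larger than that of LS [5]. On the whole parameter space, this leaves no room for improvement [6]. Eldar [7] showed that on an ellipsoid it does. She characterized the linear estimators that dominate LS in the matrix sense. She also found the one with the smallest worst-case total MSE, called the minimax matrix MSE (MXMM) estimator.

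The underlying question concerns neither linearity nor ellipsoids. *Given a bound on the signal, how much can be gained over LS without harming any weighted MSE?* We study this question for arbitrary estimators and an arbitrary norm bound $\|x\|\le L$, under Gaussian noise.

Let $Q$ be the covariance of LS. Our main result applies whenever the LS error is, in root mean square, no larger than the bound. The best gain that can then be guaranteed under a weight $W$ lies between $1/80$ and $34$ times

$$\frac{E\|\xi\|^2}{L^2},\qquad \xi\sim\mathcal N(0,QWQ).$$

The constants do not depend on the dimension, the norm, the model or the weight. In this regime the result has three consequences.

First, universal protection removes the Stein effect. Under the prediction weight $Q^{-1}$, the MSE of LS equals the dimension $m$, and no matrix-dominating method can guarantee to save more than $34$. Without the protection, $m/2$ can be saved on a Euclidean ball.

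Second, linear estimators achieve the optimal order for every weight exactly when the type 2 constant of the norm is bounded. On an $\ell_1$ ball they lose a factor of order $m$.

Third, a single estimator can be nearly optimal for all weights at once. This holds up to a constant for each $\ell_p$ norm with $1<p\le2$, and up to a sharp factor $\log m$ for the $\ell_1$ norm. On a cube, every estimator loses a factor of order $m$ for some weight.

Our upper bound holds at every noise level. It shows that on ellipsoids, MXMM is always within a constant factor of the best nonlinear method. For strong noise the formula above can fail. We find its replacement, up to logarithms, for total MSE with white LS error and norms invariant under permutations and sign changes. For general norms in strong noise our bounds do not match.

The closest earlier results, apart from [7], concern a single loss. For large parameter sets, the minimax gain over LS is governed by a Dirichlet eigenvalue [8], [9]. Uniform priors on convex sets improve the total MSE [10]. Quadratic convexity and type 2 are known to be relevant to near-minimax estimation [11]–[13]. Those results approximate the risk up to a factor, which does not determine the gain over LS. Matrix-valued risk has also been studied for a normal mean matrix, where the improvement comes from pooling rows [14]. To our knowledge, the optimal gain under matrix domination has not been determined for general norms.

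Section II formulates the problem. The upper bound and the estimator that meets it are derived in Section III. Section IV treats linear estimators, and Section V treats simultaneous optimality. Strong noise is considered in Section VI, followed by examples in Section VII.

## II. The Gain Under MSE Matrix Domination

All vectors are real. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary norm on $\mathbb R^m$, and $\|\cdot\|_*$ for its dual. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. A weight is a nonzero matrix $W\succeq0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### A. Estimation Problem

We observe

$$y=Hx+n,\qquad n\sim\mathcal N(0,C),\qquad \|x\|\le L,$$

where $H$ has full column rank $m$, and $H$, $C\succ0$ and $L$ are known. The LS estimate $\hat x_{\rm LS}$ has distribution $\mathcal N(x,Q)$ with $Q=(H^TC^{-1}H)^{-1}$. The *gain matrix* of an estimator $\hat x$ is

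$$\Gamma(x)=Q-E\{(\hat x-x)(\hat x-x)^T\}.$$

*Definition 1:* An estimator is *matrix-dominating* if $\Gamma(x)\succeq0$ for all $\|x\|\le L$. Its *guaranteed gain* under $W$ is

$$\Delta(\hat x,W)=\inf_{\|x\|\le L}\mathrm{Tr}(W\Gamma(x)).$$

The supremum of $\Delta(\hat x,W)$ over all matrix-dominating estimators is denoted $\Delta^*(W)$. The supremum over the linear ones is denoted $\Delta_{\rm lin}(W)$.

On an ellipsoid, the MXMM estimator of [7] attains $\Delta_{\rm lin}(I)$.

### B. A Gaussian Functional

Define a second norm $N$ by

$$N(u)^2=\min_v\Big\{\frac{\|v\|^2}{L^2}+(u-v)^TQ^{-1}(u-v)\Big\},\tag{1}$$

and let $v(u)$ be the minimizer. Thus $v(\hat x_{\rm LS})$ is the LS estimate regularized by the penalty $\|v\|^2/L^2$. Put

$$\ell^2(W)=E\,N(\xi)^2,\quad \xi\sim\mathcal N(0,QWQ),\qquad\text{and}\qquad \nu=\ell(Q^{-1}).$$

We say that the noise is *moderate* if

$$E\|\hat x_{\rm LS}-x\|^2\le L^2.\tag{2}$$

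### C. Canonical Form

Conditioning on the sufficient statistic $\hat x_{\rm LS}$ does not increase the MSE matrix, and it preserves linearity. We therefore consider only functions of $\hat x_{\rm LS}$.

Replace $x$ by $Q^{-1/2}x$, the weight by $Q^{1/2}WQ^{1/2}$, and the norm by $\|Q^{1/2}\cdot\|/L$. This leaves the guaranteed gains and $\ell$ unchanged. *In all proofs we may thus assume*

$$Q=I,\qquad L=1,\qquad \hat x_{\rm LS}=x+z,\quad z\sim\mathcal N(0,I).$$

In this form, $\psi=N^2/2$ is the Moreau envelope of $\|\cdot\|^2/2$ [15]. It is convex, and its gradient $e(u)=u-v(u)$ is 1-Lipschitz. The Jacobian $D$ of $e$ exists almost everywhere, is symmetric, and satisfies $0\preceq D\preceq I$. By (1) and homogeneity,

$$N(u)^2=\|v(u)\|^2+|e(u)|^2=u^Te(u),\qquad N(u)\le\min(\|u\|,|u|).\tag{3}$$

Let $\sigma=\max\|u\|/|u|$. Since $\|u\|\le\|v(u)\|+\sigma|e(u)|$, we have $\|u\|^2\le(1+\sigma^2)N(u)^2$. Also $\sigma^2\le E\|z\|^2$, because $|a|^2=E(a^Tz)^2\le E\|z\|^2$ whenever $\|a\|_*\le1$. Under (2), therefore,

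$$\nu\le1,\qquad \tfrac12\|u\|^2\le N(u)^2\le\|u\|^2.\tag{4}$$

Finally, if $h$ is even and convex and $\zeta$ is a symmetric random vector, then

$$E\,h(u+\zeta)\ge E\,h(\zeta)\quad\text{for all }u,\tag{5}$$

since the left side is even and convex in $u$.

## III. The Optimal Gain

### A. A Bound for All Estimators

We first show that matrix domination confines the bias to a multiple of the dual ball. The proof applies the differential inequality method of Hodges and Lehmann [16] along every chord.

*Lemma 1:* In canonical form, let $\hat x$ be matrix-dominating. Let $b(x)$ be its bias and $J(x)$ the Jacobian of $b$. For $\|x\|<1$,

$$0\preceq\Gamma\preceq-J-J^T-JJ^T-bb^T,\tag{6}$$

$$|b(x)|\le1,\qquad \|b(x)\|_*\le\frac{2}{1-\|x\|}.\tag{7}$$

*Proof:* The estimator is square integrable at $x=0$. Hence $b$ is smooth and $E\{\hat xz^T\}=I+J$. The covariance of $\hat x$ is therefore at least $(I+J)(I+J)^T$, which gives (6). The MSE matrix lies between $bb^T$ and $I$, so $|b|\le1$.

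Fix $\|w\|\le1$. For $0\le t<1-\|x\|$, let $h(t)=w^Tb(x+tw)$. By (6), $2h'+h^2\le0$. If $h(0)<0$, then $h$ stays negative and $(1/h)'\ge1/2$. Consequently

$$0>\frac1{h(t)}\ge\frac1{h(0)}+\frac t2.$$

It follows that $-w^Tb(x)\le2/(1-\|x\|)$ for all $\|w\|\le1$. ■

*Theorem 1:* For every norm, noise level and weight,

$$\Delta^*(W)\le34\,\ell^2(W).$$

*Proof:* The function $\Delta^*$ is nondecreasing and $\ell$ is continuous, so we may assume $W\succ0$. Fix a matrix-dominating estimator and write $\ell=\ell(W)$.

Let $u\sim\mathcal N(0,tW)$ and $\chi(u)=(1-N(u))_+^2$. We evaluate $b$, $J$ and $\Gamma$ at the random parameter $v(u)$. Wherever $\chi>0$, we have $\|v(u)\|\le N(u)<1$, so Lemma 1 applies.

Combining (6) with $\mathrm{Tr}(W(J+D)(J+D)^T)\ge0$ and $D^2\preceq D$ gives

$$\mathrm{Tr}(W\Gamma)\le-2\mathrm{Tr}(WJ(I-D))+\mathrm{Tr}(WD)-b^TWb.\tag{8}$$

The field $\chi(u)b(v(u))$ is Lipschitz with compact support, and $v$ has Jacobian $I-D$. Gaussian integration by parts yields

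$$E\{\chi\,b^Tu\}=t\,E\{\chi\,\mathrm{Tr}(WJ(I-D))+b^TW\nabla\chi\}.$$

Multiplying (8) by $\chi$ and averaging, we obtain

$$\Delta(\hat x,W)\,E\chi\le-\frac2tE\{\chi\,b^Tu\}+E\{2b^TW\nabla\chi-\chi\,b^TWb\}+E\,\mathrm{Tr}(WD).\tag{9}$$

We bound the three terms in turn. By (3) and (7), where $N<1$,

$$\chi\,|b^Tu|\le(1-N)(2\|v\|+|e|)\le\sqrt5\,N(1-N)\le\frac{\sqrt5}4.$$

For the second term, completing the square gives

$$2b^TW\nabla\chi-\chi\,b^TWb\le4\,\nabla N^TW\nabla N\le4\ell^2.$$

The last step holds because any gradient $a$ of $N$ satisfies $|a^T\xi|\le N(\xi)$, so that $a^TWa=E(a^T\xi)^2\le\ell^2$. For the third term, integration by parts and (3) give

$$E\,\mathrm{Tr}(WD)=t^{-1}E\{u^Te(u)\}=\ell^2.$$

Choose $t=4/(25\ell^2)$. Then $EN(u)\le2/5$, and Jensen's inequality gives $E\chi\ge9/25$. Thus (9) implies

$$\Delta(\hat x,W)\le\frac{25}{9}\Big(\frac{25\sqrt5}{8}+5\Big)\ell^2<34\,\ell^2.\qquad■$$

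### B. An Estimator That Meets the Bound

The next lemma gives a sufficient condition for matrix domination by a nonlinear estimator. It rests on the matrix form of Stein's risk identity [14], [17].

*Lemma 2:* In canonical form, let $\phi$ be convex with a $\beta$-Lipschitz gradient, and put $F(x)=E\phi(x+z)$. The estimator $\hat x=\hat x_{\rm LS}-\nabla\phi(\hat x_{\rm LS})$ satisfies

$$\Gamma\succeq(2-\beta)\nabla^2F-\nabla F\nabla F^T.\tag{10}$$

If $\phi$ is an average of squares of nonnegative convex functions, then

$$\Gamma\succeq(2-\beta-2F)\nabla^2F.\tag{11}$$

*Proof:* Integration by parts gives

$$\Gamma=2\nabla^2F-\nabla F\nabla F^T-\mathrm{Cov}(\nabla\phi(x+z)).$$

Apply the Gaussian Poincaré inequality $\mathrm{Var}\,h(z)\le E|\nabla h(z)|^2$ to each function $w^T\nabla\phi$. It bounds the covariance by $E(\nabla^2\phi)^2\preceq\beta\nabla^2F$, which proves (10).

Under the additional assumption, $\sqrt F$ is convex by Minkowski's inequality. Hence $\nabla F\nabla F^T\preceq2F\,\nabla^2F$, and (11) follows. ■

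The gain thus comes from the curvature of $F$. A general norm may have little curvature on most of its ball. We spread the curvature by averaging over random perturbations of the data.

*Theorem 2:* For any norm, noise level and weight, set

$$c=\frac1{5(1+\nu)^2},\qquad \tau=\frac{2(1+\nu)^2}{\ell^2(W)}.$$

Let $\zeta=\sqrt t\,\xi$, where $\xi\sim\mathcal N(0,QWQ)$ and $t$ is independent and uniform on $[0,\tau]$. Then

$$\hat x=(1-c)\,\hat x_{\rm LS}+c\,E_\zeta\{v(\hat x_{\rm LS}+\zeta)\}\tag{12}$$

is matrix-dominating, and

$$\Delta(\hat x,W)\ge\frac{\ell^2(W)}{10(1+\nu)^2}.$$

*Proof:* Write $K=1+\nu$. Since $E\zeta=0$, the estimator (12) is that of Lemma 2 with $\phi(u)=c\,E\psi(u+\zeta)$ and $\beta=c$.

For $\|x\|\le1$, we have $EN(x+z)^2\le K^2$. Also $EN(\zeta)^2=\tau\ell^2/2=K^2$. Therefore $2F\le4cK^2$ and $\beta+2F\le1$. By (11), $\Gamma\succeq\nabla^2F\succeq0$.

For fixed $t$, the heat equation reads

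$$\frac{d}{dt}E\psi(x+z+\sqrt t\,\xi)=\tfrac12\mathrm{Tr}\big(W\,E\nabla^2\psi(x+z+\sqrt t\,\xi)\big).$$

Integrating over $[0,\tau]$ and using (5),

$$\mathrm{Tr}(W\nabla^2F)=\frac c\tau\Big(EN(x+z+\sqrt\tau\,\xi)^2-EN(x+z)^2\Big)\ge\frac c\tau(\tau\ell^2-K^2)=\frac{c\,\ell^2}2.\qquad■$$

Theorems 1 and 2, together with (4), give the main result.

*Corollary 3:* Suppose that the noise is moderate. Then for every norm and weight, with $\xi\sim\mathcal N(0,QWQ)$,

$$\frac1{80}\,\frac{E\|\xi\|^2}{L^2}\le\Delta^*(W)\le34\,\frac{E\|\xi\|^2}{L^2}.\tag{13}$$

The estimator (12) achieves the lower bound. In particular, $\Delta^*(Q^{-1})\le34$.

## IV. Linear Estimators

Let $g_i$ be independent standard normal variables. The Gaussian type 2 and cotype 2 constants of the norm are the smallest numbers $T_2$ and $C_2$ such that

$$C_2^{-2}\sum_i\|u_i\|^2\le E\Big\|\sum_ig_iu_i\Big\|^2\le T_2^2\sum_i\|u_i\|^2$$

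for all finite families $u_i$ [18]. Both equal 1 for an ellipsoid.

*Theorem 4:* For every norm, noise level and weight,

$$T_2^{-2}\ell^2(W)\le\Delta_{\rm lin}(W)\le\Delta^*(W)\le34\,\ell^2(W).\tag{14}$$

If the noise is moderate, then

$$\frac{T_2^2}{320}\le\sup_W\frac{\Delta^*(W)}{\Delta_{\rm lin}(W)}\le34\,T_2^2.\tag{15}$$

*Proof:* Call $A\succeq0$ feasible if $u^TAu\le N(u)^2$ for all $u$. Let $\pi(W)$ be the maximum of $\mathrm{Tr}(WA)$ over feasible $A$. We first show that

$$\pi(W)\le\Delta_{\rm lin}(W)\le4\pi(W).\tag{16}$$

The estimator $(I-B)\hat x_{\rm LS}$ has gain matrix

$$\Gamma(x)=B+B^T-B(I+xx^T)B^T.$$

Let $A$ be feasible and $\|x\|\le1$. For all scalars $s$ and vectors $w$,

$$|A^{1/2}(sx+w)|^2\le N(sx+w)^2\le s^2+|w|^2.$$

Hence $A^{1/2}(I+xx^T)A^{1/2}\preceq I$. The choice $B=A$ then gives $\Gamma\succeq A$, proving the first half of (16).

Conversely, suppose that $B$ defines a matrix-dominating estimator, and put $S=B+B^T$. Maximizing over $x$ gives $w^TSw\ge|B^Tw|^2+\|B^Tw\|_*^2$. Splitting $w=v(w)+e(w)$ and applying the Cauchy–Schwarz inequality,

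$$w^TSw=2w^TB^Tw\le2N(w)\sqrt{w^TSw}.$$

Thus $S/4$ is feasible. Since $\Gamma\preceq S$, this completes (16).

The next step is the usual duality for 2-summing norms [18]. Let $\mathcal K$ be the convex hull of $\{uu^T:N(u)\le1\}$. Then $W\preceq\pi(W)\Sigma$ for some $\Sigma\in\mathcal K$. Otherwise we could separate $W/\pi(W)$ from the closed convex set $\{\Sigma-P:\Sigma\in\mathcal K,\ P\succeq0\}$, and obtain a feasible $A$ with $\mathrm{Tr}(WA)>\pi(W)$.

We may therefore write $W\preceq\sum u_iu_i^T$ with $\sum N(u_i)^2\le\pi(W)$. By (5), $\ell$ is nondecreasing. Using (1) and (3),

$$\ell^2(W)\le E\Big\|\sum g_iv(u_i)\Big\|^2+\sum|e(u_i)|^2\le T_2^2\,\pi(W).$$

This proves (14), and with it the upper bound in (15).

For the lower bound, take any $W=\sum u_iu_i^T$. By (16), $\Delta_{\rm lin}(W)\le4\sum\|u_i\|^2$. By (13), $\Delta^*(W)\ge E\|\sum g_iu_i\|^2/80$. Now take the supremum over all families. ■

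For the ellipsoid $x^TTx\le L^2$ of [7], we have

$$\ell^2(W)=\mathrm{Tr}\big(WQ(Q+L^2T^{-1})^{-1}Q\big).$$

By (14), MXMM achieves at least $1/34$ of the optimal total gain, at every noise level. Moreover, $N^2$ is now a quadratic form whose matrix is feasible. The proof therefore shows that the Tikhonov estimator $v(\hat x_{\rm LS})$, studied by Kuks and Olman [19], achieves this fraction for all weights at once.

## V. One Estimator for All Weights

The estimator (12) protects every weight, but it is tuned to one. To measure how well a single method can serve all users, define

$$\eta=\sup_{\hat x}\ \inf_W\frac{\Delta(\hat x,W)}{\Delta^*(W)},$$

where the supremum is over matrix-dominating estimators. Our sufficient condition is the existence of a 2-uniformly convex renorming, a notion studied by Pisier [20].

*Theorem 5:* Suppose that the noise is moderate.

1. Let $\|\cdot\|_\circ\le\|\cdot\|$ be a norm such that, for all $u$ and $w$,
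$$\tfrac12\big(\|u+w\|_\circ^2+\|u-w\|_\circ^2\big)\ge\|u\|_\circ^2+\kappa^{-1}\|w\|^2.\tag{17}$$
Then the estimator
$$\hat x=\arg\min_v\Big\{(y-Hv)^TC^{-1}(y-Hv)+\frac{\|v\|_\circ^2}{8L^2}\Big\}\tag{18}$$
is matrix-dominating, and $\Delta(\hat x,W)\ge\Delta^*(W)/(544\kappa)$ for every $W$.
2. For every norm, $\eta\le68/C_2^2$.
3. Let $m,d\ge3$. Then $\eta\asymp1/\log m$ for the $\ell_1$ norm, $\eta\asymp1/\log d$ for the nuclear norm on $d\times d$ matrices, and $\eta\asymp1/m$ for the $\ell_\infty$ norm.

*Proof:* 1) The estimator (18) is that of Lemma 2 with $\beta=1$ and

$$2\phi(u)=\min_v\{\|v\|_\circ^2/8+|u-v|^2\},$$

which is a squared norm. For $\|x\|\le1$, we have $2F\le E\|x+z\|^2/8\le1/2$. Hence $\Gamma\succeq\frac12\nabla^2F$.

Let $v_\pm$ be the minimizers at $u\pm w$, and put $h=(v_+-v_-)/2$. Apply (17) and the parallelogram law, using $(v_++v_-)/2$ as a candidate at $u$. Since $\kappa\ge1$, this gives

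$$\phi(u+w)+\phi(u-w)-2\phi(u)\ge\frac{\|h\|^2}{8\kappa}+|w-h|^2\ge\frac{N(w)^2}{8\kappa}.$$

The same inequality holds for $F$. Therefore $w^T\Gamma w\ge N(w)^2/(16\kappa)$ for every $w$. Averaging over $w\sim\mathcal N(0,W)$ gives $\mathrm{Tr}(W\Gamma)\ge\ell^2(W)/(16\kappa)$. Theorem 1 completes the proof.

2) We have $\pi(ww^T)=N(w)^2$, as is seen by taking $A=aa^T$ with $a=\nabla N(w)$. Suppose that an estimator achieves a fraction $\eta'$ for all weights. By (16) and (4),

$$w^T\Gamma(x)w\ge\tfrac12\eta'\|w\|^2\quad\text{for all }w\text{ and }\|x\|\le1.\tag{19}$$

Sum (19) over a family $w_i$, and apply (13) to $W=\sum w_iw_i^T$. This gives $\eta'\sum\|w_i\|^2\le68\,E\|\sum g_iw_i\|^2$.

3) See Appendix I. ■

Ball, Carlen and Lieb [21] proved that for $1<p\le2$, the $\ell_p$ and Schatten $p$-norms satisfy (17) with $\|\cdot\|_\circ=\|\cdot\|$ and $\kappa=1/(p-1)$. For these norms and moderate noise, (18) is optimal for all weights up to a factor independent of the dimension. We do not claim that parts 1 and 2 match for every norm.

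## VI. Strong Noise

We now drop condition (2). For the prediction weight, $\nu$ still determines the gain up to squaring.

*Theorem 6:* For every norm and noise level,

$$\tfrac1{174}\min(\nu,\nu^2)\le\Delta^*(Q^{-1})\le34\,\nu^2.$$

*Proof:* The upper bound is Theorem 1. Let $\mu=EN(z)$. Since $N$ is 1-Lipschitz, $\mathrm{Var}\,N(z)\le1$, and so $\nu^2\le\mu^2+1$. If $\mu<3$, Theorem 2 gives the lower bound $\nu^2/174$.

If $\mu\ge3$, put $a=\mu-1$ and $\phi=(N-a)_+^2/12$. The function $N^2-(N-a)_+^2$ is convex, being a nondecreasing convex function of $N$. Thus both $\phi$ and $\psi/6-\phi$ are convex, and Lemma 2 applies with $\beta=1/6$. For $\|x\|\le1$,

$$2F\le\tfrac16E(N(z)-\mu+2)^2\le\tfrac56,$$

so $\Gamma\succeq\nabla^2F\succeq0$.

Evaluate $N$ and $\nabla N$ at $x+z$. Then $z^T\nabla N=N-x^T\nabla N\ge N-1$. Also $EN\ge\mu$ by (5). Therefore

$$\mathrm{Tr}\,\nabla^2F=E\{z^T\nabla\phi\}\ge\frac{a-1}{6}E(N-a)_+\ge\frac{\mu-2}6\ge\frac{\nu}{19}.\qquad■$$

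For symmetric norms we can close the gap up to logarithms. Let $\mathbf 1$ denote the all-ones vector.

*Theorem 7:* Let $Q=I$ and $m\ge3$. Suppose that the norm is invariant under permutations and sign changes of the coordinates. Put $r=L/\|\mathbf 1\|$ and

$$s=\max\big\{|x|^2:\ \|x\|\le L,\ \ \|x\|_\infty\le\max(1,r)\big\}.$$

Then for every $L>0$,

$$\frac{m}{(1+s)\log m}\lesssim\Delta^*(I)\lesssim\frac{m\log^4m}{1+s}.$$

*Proof:* See Appendix II. ■

## VII. Examples

Throughout this section, $Q=I$.

*Example I:* Take the Euclidean ball with $L^2=m$. The estimator $\hat x_{\rm LS}/2$ guarantees a total gain of $m/2$. By Corollary 3, no matrix-dominating estimator guarantees more than $34$. In the simulations of [7], matrix domination cost little in total MSE. This example shows that in high dimension it can cost almost the entire gain, whichever estimator is used.

*Example II:* Table I lists orders of magnitude for moderate noise.

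**TABLE I: Optimal gains for moderate noise, up to absolute constants**

| Norm | $L^2\Delta^*(I)$ | $L^2\Delta_{\rm lin}(I)$ | $\eta$ |
|---|---|---|---|
| $\ell_2$ | $m$ | $m$ | $1$ |
| $\ell_1$ | $m^2$ | $m$ | $1/\log m$ |
| nuclear, $d\times d$ | $d^3$ | $d^2$ | $1/\log d$ |
| $\ell_\infty$ | $\log m$ | $1$ | $1/m$ |

The optimal gains follow from (13) and the standard values of $E\|z\|^2$. The linear gains follow from (4) and (16):

- In the first three rows, a feasible $A$ has diagonal entries at most $1/L^2$, and $I/(2L^2)$ is feasible.
- In the last row, averaging over sign vectors gives $\mathrm{Tr}A\le1/L^2$, and $I/(2mL^2)$ is feasible.

*Example III:* Take an $\ell_p$ ball with $1\le p\le2$ and $1\le L\le m^{1/p}$. Then $s\asymp L^p$, so $\Delta^*(I)$ equals $m/L^p$ up to logarithmic factors. Linear estimators gain at most $4m/L^2$.

For $p=1$ and $\sqrt m\le L\le m$, we have $\sigma\le1$ and hence $\nu\asymp m/L$. The lower bound of Theorem 6 is then sharp up to logarithms, while its upper bound is sharp in order for ellipsoids. In particular, condition (2) cannot be dropped from Corollary 3.

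## Appendix I: Proof of Theorem 5, Part 3

*Lower bounds.* For the $\ell_1$ norm, let $\|\cdot\|_\circ$ be the $\ell_p$ norm with $p=1+1/\log m$. The two norms are within an absolute factor, so [21] gives (17) with $\kappa\lesssim\log m$. The Schatten norm with $p=1+1/\log d$ does the same for the nuclear norm. For the $\ell_\infty$ norm, take $\|u\|_\circ=|u|/\sqrt m$ and $\kappa=m$. Part 1 now gives all three lower bounds.

*Upper bounds.* Suppose that an estimator achieves a fraction $\eta'$, and put $V=-b$. By (6), (7) and (19), for $\|x\|,\|x'\|\le1/2$,

$$(V(x)-V(x'))^T(x-x')\ge\frac{\eta'}4\|x-x'\|^2,\qquad\|V(x)\|_*\le4.\tag{20}$$

These inequalities survive a linear change of coordinates if $V$ is transformed as a dual vector. We may thus use coordinates in which the norm has its standard form.

For the $\ell_\infty$ norm, let $x$ be uniform on $\{\pm1/2\}^m$. Apply (20) with $x'$ obtained by flipping coordinate $i$, average, and sum over $i$. The result is

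$$m\eta'/4\le4E\{V(x)^Tx\}\le8.$$

For the $\ell_1$ norm, we may assume $m\ge8$. Averaging $P^TV(Px)$ over permutation matrices $P$ preserves (20). Hence we may also assume $V(Px)=PV(x)$.

Let $k$ be the largest even integer with $2^{k+1}\le m$. For $j=1,\dots,k$, let $x$ have a block of $2^j$ entries equal to $2^{-j}/(2k)$, and let its other entries be zero. Then $\|x\|=1/2$. By symmetry, $V(x)$ takes a constant value $\alpha_j\in[-4,4]$ on block $j$. Applying (20) to a transposition shows that $\alpha_j\ge\alpha_{j+1}$.

For each odd $j$, swap block $j$ with half of block $j+1$, and call the result $x'$. Then $\|x-x'\|=1/4$, and (20) gives

$$\frac{\eta'}{64}\le\frac1{2k}\sum_{j\ {\rm odd}}(\alpha_j-\alpha_{j+1})\le\frac{\alpha_1-\alpha_k}{2k}\le\frac4k.$$

Thus $\eta\lesssim1/\log m$.

For the nuclear norm, restrict $x$ to diagonal matrices and keep the diagonal of $V$. This yields (20) for the $\ell_1$ norm on $\mathbb R^d$. ■

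## Appendix II: Proof of Theorem 7

We normalize the norm so that $L=1$. By convexity and invariance, its unit ball is preserved when entries are reduced in absolute value, and when a set of entries is replaced by its average.

*The case $r\ge1/8$.* Here $1+s\asymp mr^2$. Jensen's inequality and the bound $\|z\|\le\|z\|_\infty/r$ give

$$r^{-2}\lesssim E\|z\|^2\lesssim r^{-2}\log m.$$

By Section II-C,

$$\frac{E\|z\|^2}{1+E\|z\|^2}\le\nu^2\le E\|z\|^2.$$

Since $r^{-2}\le64$, Theorem 6 gives $r^{-2}\lesssim\Delta^*(I)\lesssim r^{-2}\log m$, which suffices. From now on, $r<1/8$.

*Lower bound.* Let $\|x\|\le1$. Averaging the absolute entries shows that $\sum|x_i|\le mr<m/8$.

The entries with $|x_i|\le1$ have sum of squares at most $s$. Let $h$ be the sum of the remaining absolute entries. There are at most $\lfloor h\rfloor$ of them. If $h>0$, averaging them over $\lfloor h\rfloor$ coordinates shows that the ball contains a vector of $\lfloor h\rfloor$ ones. Hence $h\le s+1$, and

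$$\sum_i\min(x_i^2,|x_i|)\le2s+1.\tag{21}$$

Let $p=1+1/\log m$, $\rho(t)=(1+t^2)^{p/2}$ and $f(t)=E\rho(t+z_1)$. Direct differentiation gives

$$(1+t^2)^{-3/2}\le\rho''\le2,\qquad \rho'^2/\rho''\le2\rho\log m.$$

For $|t|\le1$, it follows that $|f'(t)|\le2|t|$ and $f''(t)\gtrsim1$. For $1<|t|\le m$, the Cauchy–Schwarz and Jensen inequalities give

$$\frac{f'(t)^2}{f''(t)}\le2f(t)\log m\le2(2+t^2)^{p/2}\log m\lesssim|t|\log m.$$

By (21), for some absolute constant $c_1\ge1$,

$$\sum_i\frac{f'(x_i)^2}{f''(x_i)}\le\Lambda:=c_1(1+s)\log m.$$

Apply Lemma 2 to $\phi(u)=\sum_i\rho(u_i)/(3\Lambda)$, for which $\beta\le2/3$. The Cauchy–Schwarz inequality gives $\nabla F\nabla F^T\preceq\frac13\nabla^2F$. Hence (10) yields $\Gamma\succeq\nabla^2F\succeq0$. At least $7m/8$ entries of $x$ lie in $[-1,1]$, so $\mathrm{Tr}\,\Gamma\gtrsim m/\Lambda$.

*Upper bound.* We use the fact that a bias function is close to a polynomial of low degree. Polynomial approximation plays a related role in the estimation of nonsmooth functionals [22].

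Let $x_1\ge\dots\ge x_m\ge0$ attain $s$. Choose $k$ to maximize $kx_k^2$, and put $a=x_k\le1$. Every vector with at most $k$ nonzero entries, all in $[-a,a]$, lies in the ball. Since $x_j^2\le ka^2/j$,

$$s\le ka^2(1+\log m).\tag{22}$$

Fix a matrix-dominating estimator. Put $\mathcal I=[-a/2,a/2]$, and let $\lambda$ be the arcsine probability measure on $\mathcal I$. Write $x^{i,t}$ for $x$ with its $i$th entry replaced by $t$. For $x$ in the ball, define

$$Y_i(x)=\max_{t\in\mathcal I}|\partial_ib_i(x^{i,t})|,$$

which does not depend on $x_i$.

At the parameter $x^{i,0}$, the variable $R_i=\hat x_i-\hat x_{{\rm LS},i}$ has second moment at most 4. Taking expectations at that parameter,

$$b_i(x^{i,t})=E\{R_i\exp(tz_i-t^2/2)\}.$$

By the Hermite expansion of the exponential, the coefficient of $t^j$ is at most $2/\sqrt{j!}$ in absolute value. Let $P$ be the Taylor polynomial of degree $q=\lceil\log_2m\rceil$. On $\mathcal I$, the remainder is $O(a/m)$ and its derivative is $O(1/m)$.

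Expand $P$ in the Chebyshev polynomials of $\mathcal I$. Each coefficient is at most $2\int|P|\,d\lambda$ in absolute value, and the $j$th polynomial has derivative at most $2j^2/a$. Thus $\max_{\mathcal I}|P'|\le4q^3a^{-1}\int|P|\,d\lambda$, and

$$Y_i(x)\lesssim q^3\Big(\frac1a\int|b_i(x^{i,t})|\,d\lambda(t)+\frac1m\Big).\tag{23}$$

For a set $S$ of at most $k$ indices, let $x_S$ have independent entries of law $\lambda$ on $S$, and zeros elsewhere. Then $\|x_S\|\le1/2$. Every sign vector supported on $S$ has norm at most $1/a$. By (7), $\sum_{i\in S}|b_i(x_S)|\le4/a$. Averaging (23) therefore gives

$$\sum_{i\in S}E\,Y_i(x_S)\lesssim q^3/a^2.\tag{24}$$

Now let $S$ be a uniformly random set of size $k-1$. By (6),

$$\Delta(\hat x,I)\le2\sum_{i=1}^mE\,Y_i(x_S).$$

The terms with $i\in S$ are bounded by (24). For $i\notin S$, we may replace $x_S$ by $x_{S\cup\{i\}}$. If $i$ is uniform outside $S$, then $S\cup\{i\}$ is a uniform $k$-set and $i$ is uniform within it. By (24), these terms contribute at most a constant times $(m/k)q^3/a^2$.

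Together with (22), this gives

$$\Delta(\hat x,I)\lesssim\frac{mq^3}{ka^2}\lesssim\frac{m\log^4m}{s}.$$

Since also $\Delta(\hat x,I)\le m$, the theorem follows. ■

## References

[1] C. Stein, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," in *Proc. 3rd Berkeley Symp.*, vol. 1, 1956.

[2] W. James and C. Stein, "Estimation with quadratic loss," in *Proc. 4th Berkeley Symp.*, vol. 1, 1961.

[3] B. Efron and C. Morris, "Limiting the risk of Bayes and empirical Bayes estimators, Part II," *J. Amer. Statist. Assoc.*, vol. 67, 1972.

[4] G. De Luca and J. R. Magnus, "Weak versus strong dominance of shrinkage estimators," *J. Quant. Econ.*, vol. 19, 2021.

[5] C. M. Theobald, "Generalizations of mean square error applied to ridge regression," *J. R. Statist. Soc. B*, vol. 36, 1974.

[6] E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed. Springer, 1998.

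[7] Y. C. Eldar, "Universal weighted MSE improvement of the least-squares estimator," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[8] P. E. Berkhin and B. Ya. Levit, "Second-order asymptotically minimax estimates for the mean of a normal population," *Probl. Inf. Transm.*, vol. 16, 1980.

[9] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, 1981.

[10] J. A. Hartigan, "Uniform priors on convex sets improve risk," *Statist. Probab. Lett.*, vol. 67, 2004.

[11] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, 1990.

[12] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," arXiv:1602.01355.

[13] M. Neykov, "Polynomial-time near-optimal estimation over certain type-2 convex bodies," arXiv:2512.22714.

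[14] T. Matsuda and W. E. Strawderman, "Estimation under matrix quadratic loss and matrix superharmonicity," *Biometrika*, vol. 109, 2022.

[15] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, 1965.

[16] J. L. Hodges and E. L. Lehmann, "Some applications of the Cramér–Rao inequality," in *Proc. 2nd Berkeley Symp.*, 1951.

[17] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[18] N. Tomczak-Jaegermann, *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.

[19] J. Kuks and V. Olman, "Minimax linear estimation of regression coefficients II," *Izv. Akad. Nauk Eston. SSR*, vol. 21, 1972.

[20] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, 1975.

[21] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

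[22] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.
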